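# Sampling a Posterior Distribution of a Sum of Trees

Claude

*Autonomous unpublished manuscript*

**Summary.** It has been open whether the posterior distribution of Bayesian additive regression trees (BART) can be sampled in polynomial time when the number of features is fixed. We extend the batch updating formula for a meta-tree to sums of trees. This gives an exact polynomial-time sampler for any number of trees pruned from a common random meta-tree. In BART, the trees have the same marginal prior but are independent, and we prove that sampling is then NP-hard already for two trees and two features. For a constant splitting probability, this boundary is exact.

## 1. Introduction

BART [1] models a regression function as a sum of random trees, and its posterior is explored by Markov chains. Several studies [3]–[5] showed that such chains can be slow. Their bounds concern particular chains, so they leave open whether a better algorithm would remove the difficulty.

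For a single tree, no Markov chain is needed. Nakahara and Matsushima [6] calculate the posterior over all prunings of a given tree, called a meta-tree, by one batch recursion over the nodes. The quantities at a node can be reused in other meta-trees, and the recursion stops wherever the data are concentrated at one point. However, it requires a marginal likelihood that factorizes over the leaves, and this fails for a sum of trees.

Thus, we determine how far the recursion can be taken. First, we restore the factorization by conditioning on two numbers at each node. This yields an exact sampler when the trees share their splitting rules. Second, we sample BART on one feature when the splitting probability is constant. Third, we answer the open question in the negative. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, BART with two features and any fixed number $m\ge2$ of trees has no polynomial-time sampler. This holds for the default tree prior and for i.i.d. data from a correctly specified model.

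## 2. Preliminaries

Let $[N]=\{1,\dots,N\}$. The explanatory variable lies in $\mathcal X=[N_1]\times\dots\times[N_d]$. A *node* $s$ is a box in $\mathcal X$ together with a depth, and the root $s_\lambda$ is $\mathcal X$ at depth 0. A *rule* $r$ of $s$ is a feature and a threshold that divide $s$ into nonempty children $s_r^0,s_r^1$.

We use the tree prior of [1], [2]. A single point is never split. Any other node of depth $\delta$ is split with probability
$$g_s=\alpha(1+\delta)^{-\beta},\qquad 0<\alpha<1,\quad\beta\ge0 .$$
The default is $(\alpha,\beta)=(0.95,2)$. The rule has the distribution $\rho_s$ that chooses an available feature uniformly and then an available threshold uniformly.

An *ensemble* is a tuple $E=(T_1,\dots,T_m)$ of trees. We consider two priors $p(E)$.

- **BART prior.** The trees are independent.
- **Common meta-tree prior.** First, a tree $T_{\max}$ is grown down to single points, with rules drawn from $\rho_s$. Then each $T_j$ is grown independently with the probabilities $g_s$, using the rules of $T_{\max}$.

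Each tree has the same marginal distribution under the two priors.

Given $E$, the leaves receive independent values $\theta\sim\mathcal N(0,\tau^2/m)$. Let $f(x)$ be the sum of the values of the $m$ leaves containing $x$. We observe $y_i\sim\mathcal N(f(x_i),\sigma^2)$ independently for $i\in[n]$. The rational constants $\alpha,\beta,\sigma,\tau$ are fixed. Put
$$Z(E)=\mathbb E\Big[\exp\Big(-\sum_i\frac{(y_i-f(x_i))^2}{2\sigma^2}\Big)\,\Big|\,E\Big],\qquad Z=\sum_Ep(E)Z(E).$$
The posterior probability of $E$ is $p(E)Z(E)/Z$.

Let $\Phi$ be the 0–1 matrix recording which leaves contain which $x_i$. Its rows have $m$ ones, so $\|\Phi^\top\Phi\|\le mn$. Given $E$, the posterior of the vector $\theta$ is Gaussian with precision $mI/\tau^2+\Phi^\top\Phi/\sigma^2$, and
$$Z(E)=\det\Big(I+\frac{\tau^2\Phi^\top\Phi}{m\sigma^2}\Big)^{-1/2}\max_\theta\exp\Big(-\frac{\|y-\Phi\theta\|^2}{2\sigma^2}-\frac{m\|\theta\|^2}{2\tau^2}\Big).\tag{1}$$
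Hence the difficulty lies in sampling $E$.

Below, "polynomial" means polynomial in $n$, $|\mathcal X|$, $Y=1+\max_i|y_i|$ and the input length. Exact samplers are stated in real arithmetic, with standard functions and random draws at unit cost.

## 3. Previous studies: a single tree and Markov chains

Let $\ell_s(u)=\prod_{i:x_i\in s}\exp(-(y_i-u)^2/2\sigma^2)$. We call $s$ *concentrated* if it contains at most one distinct $x_i$.

**Proposition 1** ([6], [9], [10]). *Let $m=1$. Then $Z=q(s_\lambda)$, where $q(s)=\mathbb E\,\ell_s(\theta)$ if $s$ is concentrated, and otherwise*
$$q(s)=(1-g_s)\,\mathbb E\,\ell_s(\theta)+g_s\sum_r\rho_s(r)\,q(s_r^0)\,q(s_r^1).\tag{2}$$

For a given meta-tree, this is Theorem 1 and Corollary 2 of [6], which descend from context tree algorithms [7], [8]. Recursions that also sum over rules appear in [9], [10]. Choosing the terms of (2) from the root downward samples the posterior exactly.

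For Markov chains, Ronen et al. [3] proved an exponential lower bound for a simplified single-tree sampler. Kim and Ročková [4] gave upper and lower bounds for a single dyadic tree. Tan et al. [5] showed that hitting times of the BART sampler grow with $n$. We borrow their observation that, for large $n$, the posterior penalizes the dimension spanned by the leaves.

Hardness is known for finding a smallest tree [11] or voting ensemble [12]. As far as we know, those reductions all let the number of features grow.

## 4. Main results: batch updating for a sum of trees

Under the common meta-tree prior, the data in a node depend on what happened above it through only two numbers. One is the number of trees that reach the node. The other is the sum of the leaf values of the trees that have already stopped.

**Theorem 1.** *Under the common meta-tree prior, the posterior can be sampled exactly in expected time that is polynomial, also in $m$.*

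*Proof:* First, we make the leaf values discrete. Given $E$, we have $f(x_i)\sim\mathcal N(0,\tau^2)$, so Jensen's inequality gives
$$Z(E)\ge z_0:=\exp\big(-n(Y^2+\tau^2)/2\sigma^2\big).$$
Choose polynomially bounded integers $M$ and $1/h$ such that
$$2mn\,e^{-M^2/2\tau^2}\le z_0/10,\qquad nmh(Y+mM)/\sigma^2\le1/10.$$
Clip each leaf value to $[-M,M]$ and round it to a multiple of $h$. Let $\tilde Z(E)$ be the resulting version of $Z(E)$.

At most $mn$ leaves contain data. Except with probability $z_0/10$, none of them is clipped, and then the exponent in the definition of $Z(E)$ changes by at most $1/10$. Both integrands are at most one. Therefore, for every $E$,
$$1/2\le\tilde Z(E)/Z(E)\le2.\tag{3}$$

Next, let $p_j$ be the distribution of a sum of $j$ rounded values. Suppose that $s$ is a node of $T_{\max}$, that exactly $j$ trees reach it, and that the other trees contribute $u$ on $s$. Let $q(s,j,u)$ be the conditional expectation of the likelihood factors of the data in $s$.

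If $s$ is concentrated, each of the $j$ trees adds one independent leaf value to all these data, whatever its shape below $s$. Hence
$$q(s,j,u)=\sum_vp_j(v)\,\ell_s(u+v).\tag{4}$$
Otherwise, condition on the number $j'$ of trees that split $s$, the sum $v$ of the values of those that stop at $s$, and the rule $r$. The two children are then independent, so
$$q(s,j,u)=\sum_{j',v,r}\binom j{j'}g_s^{j'}(1-g_s)^{j-j'}p_{j-j'}(v)\,\rho_s(r)\,q(s_r^0,j',u+v)\,q(s_r^1,j',u+v).\tag{5}$$
There are at most $|\mathcal X|^4$ pairs $(s,r)$ and $2mM/h+1$ values of $u$. Thus, the whole table has polynomial cost.

Starting from $(s_\lambda,m,0)$, draw $(j',v,r)$ in proportion to the terms of (5), choose the $j'$ continuing trees uniformly, and recurse into both children. Below a concentrated node, draw from the prior. This produces $E$ with probability proportional to $p(E)\tilde Z(E)$.

Finally, calculate $\tilde Z(E)$ by the same recursion, with $j'$ and $r$ fixed by $E$, their prior probabilities removed, and $q(s,0,u)=\ell_s(u)$. Calculate $Z(E)$ by (1). Accept $E$ with probability $Z(E)/(2\tilde Z(E))$, which lies in $[1/4,1]$ by (3). An accepted ensemble has exactly the posterior distribution. $\square$

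The proof works for any $g_s$ and $\rho_s$. If the meta-tree is given and has depth $D_{\max}$, the table involves only $O(nD_{\max})$ nodes, and the $m$ trees are independent. This covers, for example, any number of independent dyadic trees on one feature.

With free thresholds, independent trees have no common meta-tree. Nevertheless, one feature can still be handled.

**Theorem 2.** *Let $d=1$ and $\beta=0$, and fix $m$. Under the BART prior, the posterior can be sampled exactly in expected polynomial time.*

*Proof:* Write $N=N_1$. Give the thresholds $1,\dots,N-1$ independent uniform priorities in $[0,1]$, and let each node use its available threshold of highest priority. This Cartesian tree construction [13] generates the rules with the distributions $\rho_s$.

Let $S=\{c_1<\dots<c_K\}$ be a set of thresholds. Put $c_0=0$, $c_{K+1}=N$ and $w_i=c_i-c_{i-1}-1$. The set $S$ is closed under taking ancestors exactly when every threshold outside $S$ has lower priority than its nearest members of $S$ on either side. Hence a tree uses exactly the thresholds $S$ with probability
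$$P(S)=\alpha^K(1-\alpha)^{\#\{i:w_i>0\}}\int_{[0,1]^K}\prod_{i=1}^{K+1}\min(t_{i-1},t_i)^{w_i}\,dt,$$
where $t_0=t_{K+1}=1$.

Define $\tilde P(S)$ by replacing the integral with the average over $\{1/N,\dots,1\}^K$. For $K\ge1$, write the first and last factors as $t_1^{w_1}$ and $t_K^{w_{K+1}}$. The integrand is then nondecreasing and homogeneous of degree $N-1-K$ on $[0,\infty)^K$. The average lies between its integrals over $[0,1]^K$ and $[0,1+1/N]^K$. Therefore
$$P(S)\le\tilde P(S)\le(1+1/N)^{N-1}P(S)\le eP(S).$$
For $K=0$, we have $\tilde P=P$.

The quantities $Z(E)$ and $\tilde Z(E)$ depend only on the threshold sets $S_1,\dots,S_m$. At each $x\in[N]$, record for each tree the right end of the leaf containing $x$, the priority of that end, and the rounded leaf value. This state has at most $(N^2(2M/h+1))^m$ values. Moreover, $\tilde Z(E)\prod_j\tilde P(S_j)$ is a sum over the state sequences with these threshold sets, and each term is a product of factors involving two consecutive states. A forward pass and backward sampling thus draw $(S_1,\dots,S_m)$ in proportion to this weight.

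With the thresholds fixed, the same pass calculates $\tilde Z(E)$ and each $\tilde P(S_j)$. To calculate $P(S_j)$, run (2) down to single points, allow only thresholds in $S_j$, and replace $\mathbb E\,\ell_s$ by the indicator that no threshold of $S_j$ is available in $s$. This also samples $T_j$ from the prior given $S_j$. Accept with probability
$$\frac{Z(E)}{2\tilde Z(E)}\prod_j\frac{P(S_j)}{\tilde P(S_j)}\in[e^{-m}/4,\,1].$$
The accepted ensemble has the posterior distribution. $\square$

The recursions only add and multiply nonnegative numbers, and the Gaussian calculations have polynomial condition numbers. Thus, polynomially many bits of precision give ordinary polynomial-time samplers of $E$ with exponentially small total variation error.

## 5. Main results: hardness for two trees and two features

Equation (5) works because any two nodes of the ensemble are nested or disjoint. With two features, nodes of independent trees can cross. The next theorem shows that this obstructs every algorithm.

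**Theorem 3.** *Fix $d\ge2$ and $m\ge2$, and use the BART prior. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm performs any of the following tasks.*

1. *Output an ensemble whose distribution is within total variation distance $0.99$ of the posterior.*
2. *Output a function $\hat f$ that can be coupled with a posterior draw $f$ so that $\max_x|\hat f(x)-f(x)|\le1/n$ with probability at least $2/3$.*
3. *Given $x$, output the posterior mean of $f(x)$ within $1/n$, with probability at least $2/3$.*

*Tasks 1 and 2 remain hard if the guarantee is required only with probability $0.99$ over i.i.d. data with uniform $x_i$ and $y_i\sim\mathcal N(f_0(x_i),\sigma^2)$, for each $f_0:\mathcal X\to[0,1/2]$.*

*Proof:* We may assume $d=2$, since the other features can be given one value each.

Consider CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. Feige [14] showed that, for some $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable formulas of this kind (*yes instances*) from those in which at most a $1-\gamma$ fraction of the clauses can be satisfied (*no instances*). Let the number $\mu$ of clauses be large. Constants below may depend on $m,\alpha,\beta,\sigma,\tau$.

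**Step 1: rectangles.** All rectangles and lines are axis-parallel. We use three notions.

- Two rectangles *cross* if their interiors meet and neither contains the other.
- A *knot* is a set of at least two pairwise disjoint rectangles whose open projections have a connected union on each axis. The familiar pinwheel is an example.
- A family is *separable* if it has at most one member, or if a line meeting no member divides it into two nonempty separable families.

Two nodes of one tree never cross. They never form a knot either, because the split of their lowest common ancestor would disconnect one of the projections.

We construct in polynomial time a family $\mathcal R$ of $k\ge\mu$ rectangles with the following properties, where $\kappa=\gamma/(55m)$.

- **(Y)** For a yes instance, $\mathcal R$ can be partitioned into $m$ separable families.
- **(N)** For a no instance, any $m$ disjoint subfamilies that contain no crossing pair and no knot omit at least $\kappa k$ rectangles.

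Let $W=20\mu$ and $I_l=[3l,3l+4]$. Two different intervals $I_l$ meet exactly when their indices are consecutive. A *frame* with $H$ levels consists of
$$\begin{aligned}A&=[0,W+3]\times I_{H+2},&B&=[W+4,W+7]\times I_{H+1},\\ C&=[W+1,W+6]\times I_0,&D&=[W+2,W+5]\times[1,3H+8].\end{aligned}$$
Variable $v$ receives a frame with $H=2$, moved up by $20(v-1)$. Clause $c$ receives a frame with $H=3$, moved up by $20(c-1)$ and then reflected in the diagonal. If the $l$th literal of $c$ has variable $v$, we add the *token*
$$(20(c-1)+I_l)\times(20(v-1)+I_{l'}),$$
where $l'=1$ for a positive literal and $l'=2$ for a negative one. This token is at level $l$ of $c$ and at level $l'$ of $v$. The coordinates give two facts.

- **(F1)** In each frame, $D$ crosses $A$, $B$ and $C$. Every $A_v$ crosses every $A_c$.
- **(F2)** In each frame, $A$, $B$, $C$ and one token from each level form a knot.

For (F2), one projection is the chain $I_0,\dots,I_{H+2}$. In the other projection, $A$ contains the tokens, and $C$ overlaps both $A$ and $B$.

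Next, we occupy all but two trees. For $i\in[\mu]$, add the crossing pair of *posts*
$$[W+10i,\,W+10i+2]\times[-1,W+8],\qquad[W+10i+1,\,W+10i+3]\times[-1,W+8].$$
For each frame rectangle or token $R$, choose a different height $t_R$ interior to $R$, and add the *strips*
$$[-1,\,W+10\mu+5]\times[t_R+j\eta,\;t_R+(j+m)\eta],\qquad j\in[m-2].$$
For small $\eta>0$, the strips of $R$ cross each other, $R$ and all posts, and strips of different $R$ are disjoint. In total, $k\le11m\mu$.

All relations that we use are strict inequalities between coordinates. We may therefore break ties and replace the coordinates on each axis by their ranks $1,\dots,2k$. We verify (Y) and (N) in the original coordinates.

For (Y), fix a satisfying assignment and select one true literal in each clause. Family 1 consists of the selected tokens, $A,B,C$ of the variables, $D$ of the clauses, and the first post of each pair. Family 2 consists of the other tokens, frame rectangles and posts. Family $j+2$ consists of the $j$th strips and is separated by horizontal lines.

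In family 1, vertical lines remove the posts. The horizontal line at height $W$ removes the rectangles $D$, which are separated by vertical lines. Further horizontal lines separate the variables from each other.

Each variable has an empty level $l$, and we cut at its local height $3l+2$. Below this line, $C$ and the tokens are separated by vertical lines. Above it, a vertical line removes $B$, a horizontal line removes $A$, and vertical lines separate the tokens. In family 2, each clause has an empty level. After the posts are removed, the reflected argument applies.

For (N), suppose that fewer than $\gamma\mu/5$ rectangles are omitted. Some pair of posts is kept; number their families 1 and 2. If $R$ and its strips are kept, the strips occupy all the other families, so $R$ is in family 1 or 2.

Call a clause *intact* if its frame, its tokens, the frames of its variables, and the strips of all these are kept. An omitted rectangle affects at most five clauses, so more than $(1-\gamma)\mu$ clauses are intact. Set $v$ true if and only if $A_v$ and some positive token of $v$ are kept in the same family.

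Let $c$ be intact. By (F1), $A,B,C$ lie in one family in each of the four frames involved. By (F2), some token of $c$, say with variable $v$, is not in the family of $A_c$. By (F1), it is in the family of $A_v$. If this token is positive, $v$ is true. If it is negative, (F2) excludes every positive token of $v$ from that family, so $v$ is false.

Thus every intact clause is satisfied, which is impossible for a no instance. Since $\gamma\mu/5\ge\kappa k$, (N) follows.

**Step 2: the regression function.** Put
$$L=7\lceil32/\kappa\rceil,\qquad N_1=N_2=N=3L(2k+1).$$
Multiply the rank coordinates by $3L$, and identify $\mathcal X$ with the unit cells of $[0,N]^2$.

We draw a spiral in each $R\in\mathcal R$. Let $\lambda_1,\dots,\lambda_4$ be the lines through its left, top, right and bottom sides. For $j\in[L]$, let $\lambda_{j+4}$ be $\lambda_j$ moved inward by one unit. Let $R_j$ be the rectangle bounded by $\lambda_j,\dots,\lambda_{j+3}$. Then $R_1=R$, and $R_{j+1}$ arises from $R_j$ by one split. The lines of all the spirals are distinct. Define
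$$f_0=\frac1N\sum_{R\in\mathcal R}\sum_{j=1}^{L+1}\mathbf 1_{R_j},$$
which takes values in $[0,1/2]$.

Call the corners of the rectangles $R_j$ *required points*. There are $k(2L+4)$ of them, namely the points $\lambda_i\cap\lambda_j$ within one spiral with $|i-j|\in\{1,3\}$.

Extend functions on $\mathcal X$ by zero. For a lattice point $p=(p_1,p_2)$, put
$$\Delta f(p)=f(p_1+1,p_2+1)-f(p_1,p_2+1)-f(p_1+1,p_2)+f(p_1,p_2).$$
For the indicator of a rectangle, this is $\pm1$ at the four corners and zero elsewhere. The rectangles $R_j$ that share a corner contribute with the same sign. Hence
$$|\Delta f_0(p)|\ge1/N\quad\text{at every required point.}\tag{6}$$

A separable family of $t$ rectangles can be made leaves of a tree with at most $5t$ splits. Each spiral takes $L$ more splits. Thus, for a yes instance, (Y) gives an ensemble $E^*$ that represents $f_0$ with leaf values in $[0,1/2]$ and has at most $k(L+5)+m\le k(L+6)$ leaves.

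**Step 3: corners and rank.** A *corner of $E$* is a corner of one of its nodes, or equivalently of one of its leaves. It is *stray* if it is not a required point. Let $\operatorname{rk}E$ be the dimension of the span of the leaf indicators. We claim that
$$\#\{\text{corners of }E\}\le2\operatorname{rk}E+2.\tag{7}$$

Process the splits tree by tree, parents first, and track the span of the node indicators. The root gives dimension one and four corners. A split creates at most two new corners. If it creates a new corner $p$, then $f\mapsto\Delta f(p)$ vanishes on the previous span but not on a child, so the dimension increases. This proves (7).

Call $E$ *good* if every required point is a corner of $E$ and fewer than $16k$ corners are stray. We claim that a no instance has no good ensemble.

Let every required point be a corner of $E$. Suppose that seven consecutive lines $\lambda_{j-3},\dots,\lambda_{j+3}$ of the spiral of $R$ contain no stray corner. The line $\lambda_j$ contains a corner and is not on the boundary of $[0,N]^2$, so some node $s$ is split along it.

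The endpoints of this split are required points. Hence the two sides of $s$ perpendicular to $\lambda_j$ lie on lines $\lambda_i,\lambda_{i'}$ with $i<i'$ in $\{j\pm1,j\pm3\}$. The four corners of $s$ are then required points as well. Thus $\lambda_j$ and the other two sides of $s$ give three distinct lines of this spiral whose indices differ from both $i$ and $i'$ by 1 or 3.

For $i'-i=4$ there are only two such indices, and for $i'-i=6$ only one. Therefore $i'=i+2$, and the three indices are $i-1,i+1,i+3$. The lines $\lambda_i$ and $\lambda_{i+2}$ are near opposite sides of $R$. So are the outer two of the other three lines, and these carry sides of $s$. Hence each side of $s$ is within distance $L$ of the corresponding side of $R$.

Whenever $R$ has such a nearby node, assign $R$ to a tree containing one. Distinct coordinates in $\mathcal R$ differ by at least $3L$, so replacing rectangles by nearby nodes preserves crossings and knots. By (N), at least $\kappa k$ rectangles are unassigned.

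Each unassigned spiral has at least $L/7$ lines containing stray corners, and a corner lies on at most two spiral lines. So there are at least $\kappa kL/14\ge16k$ stray corners. This proves the claim.

**Step 4: the posterior.** Let $n=N^\omega$, where $\omega\ge6$ is a large integer constant. Draw $x_i$ uniformly and put $y_i=f_0(x_i)+\sigma\xi_i$, where the $\xi_i$ are standard normal variables rounded with error at most $1/n$. With probability $1-o(1)$, the following hold.

- **(a)** Every cell contains at least $n/(2N^2)$ data points.
- **(b)** We have $\sum_i|y_i|=O(n)$.
- **(c)** For every $E$, we have $\|\Pi_E\xi\|^2\le25\operatorname{rk}E\,\log N$. Here $\Pi_E$ projects onto the span of the columns of $\Phi$ and the vector $(f_0(x_i))_i$.

Statements (a) and (b) follow from Chernoff's and Chebyshev's inequalities. For (c), a span of rank $\varrho$ is determined by $\varrho$ rectangles, so there are at most $N^{4\varrho}$ such projections. Each has dimension at most $2\varrho$, and
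$$\Pr(\chi^2_{2\varrho}>24\varrho\log N)\le2^\varrho N^{-6\varrho}.$$
A union bound over the projections and over $\varrho\ge1$ gives (c), since rounding changes $\|\Pi_E\xi\|$ by at most one.

Assume (a)–(c), and put $Z^\circ(E)=e^{\|\xi\|^2/2}Z(E)$ and $Z^\circ=e^{\|\xi\|^2/2}Z$. For $z=\Phi\theta-(f_0(x_i))_i$, we have
$$\frac{\|\xi\|^2}2-\frac{\|y-\Phi\theta\|^2}{2\sigma^2}=\frac{\langle\xi,z\rangle}\sigma-\frac{\|z\|^2}{2\sigma^2}\le\|\Pi_E\xi\|^2-\frac{\|z\|^2}{4\sigma^2}.$$

Let $\Psi$ be the 0–1 matrix recording which leaves contain which cells. By (a), $\Phi^\top\Phi\succeq\frac n{2N^2}\Psi^\top\Psi$. The product of the nonzero eigenvalues of $\Psi^\top\Psi$ is a positive integer, since up to sign it is a coefficient of the characteristic polynomial. Hence $\det(I+t\Psi^\top\Psi)\ge t^{\operatorname{rk}E}$ for all $t>0$. Now (1) and (c) give
$$\log Z^\circ(E)\le-\frac{\operatorname{rk}E}2\big(\log n-O(\log N)\big)-\min_\theta\frac{\|z\|^2}{4\sigma^2},\tag{8}$$
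where the implied constant does not depend on $\omega$.

Suppose that $E$ is not good. If some required point $p$ is not a corner of $E$, then $\Delta f(p)=0$ for all leaf values. By (6), the squared errors on the four cells around $p$ sum to at least $1/(4N^2)$, so $\|z\|^2\ge n/(8N^4)$. Otherwise, $E$ has at least $k(2L+20)$ corners, and (7) gives $\operatorname{rk}E\ge k(L+9)$. For sufficiently large $\omega$ and then $\mu$, (8) gives in both cases
$$Z^\circ(E)\le n^{-k(L+8)/2}.\tag{9}$$

Now consider a yes instance. Depths are below $2N$, so each split of $E^*$ has prior probability at least $\alpha(2N)^{-\beta-1}$. Each leaf stops with probability at least $1-\alpha$. In (1), insert the leaf values that represent $f_0$, and use $\|\Phi^\top\Phi\|\le mn$. For sufficiently large $\omega$, we obtain
$$Z^\circ\ge p(E^*)Z^\circ(E^*)\ge\big(nN^{O(1)}\big)^{-k(L+6)/2}\ge n^{-k(L+7)/2}.\tag{10}$$

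By (9) and (10), the good ensembles have posterior probability at least $1-n^{-k/2}$ for a yes instance. For a no instance, there are no good ensembles, and $Z^\circ\le n^{-k(L+8)/2}$.

**Step 5: deciding the formula.** Given an algorithm for task 1, accept if its output is good. A yes instance is accepted with probability bounded away from zero, and a no instance is never accepted.

For task 2, we read the corners of $E$ from the function alone. If $p$ is not a corner, then $\Delta f(p)=0$. If it is a corner, then $\Delta f(p)$ is a nonzero integer combination of leaf values. Given $E$ and the data, it is Gaussian with variance at least $(m/\tau^2+mn/\sigma^2)^{-1}$.

Hence $|\Delta f(p)|>8/n$ at all corners, except with probability $O(N^2/\sqrt n)=o(1)$. If also $\max_x|\hat f(x)-f(x)|\le1/n$, the corners are exactly the points with $|\Delta\hat f(p)|>4/n$. They determine whether $E$ is good. So we decide the formula correctly with probability at least $0.99\cdot\frac23-o(1)$, which repetition amplifies.

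For task 3, we use path integration [15]. Let $Z_t$ be the value of $Z$, and $\bar f_t$ the posterior mean, when the responses are $ty$ with $0\le t\le1$. The function $\log Z_t+t^2\|y\|^2/(2\sigma^2)$ is the logarithm of a Laplace transform. It is therefore convex, and its derivative is
$$\psi(t)=\sigma^{-2}\sum_iy_i\bar f_t(x_i).$$
Given $E$, the vector of posterior means is $tG_Ey$ for a matrix with $0\preceq G_E\preceq I$. Thus $\psi$ is nondecreasing and $0\le\psi\le\|y\|^2/\sigma^2$. A Riemann sum with $1+\lceil\|y\|^2/\sigma^2\rceil$ points approximates $\int_0^1\psi$ within one.

Run the assumed algorithm at these values of $t$ and at all $x_i$, taking medians of repeated runs. By (b), it gives each value of $\psi$ within $O(1)$. The ensemble with no splits shows that
$$(1-\alpha)^m(1+n\tau^2/\sigma^2)^{-1/2}\le Z_0\le1.$$
We thus obtain $\log Z_1$ within $O(\log n)$. Since we generated $\xi$, we also obtain $\log Z^\circ$ to this accuracy. By Step 4, the bounds on $\log Z^\circ$ for yes and no instances differ by $(k/2)\log n$, so this decides the formula. $\square$

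Theorem 3 applies to every Markov chain whose initialization and steps take polynomial time, whatever its proposals. Tasks 2 and 3 involve only the regression function, so the hardness cannot be avoided by ignoring the tree structures. The theorem is a worst-case statement over $f_0$, and it does not exclude fast sampling for restricted classes of regression functions.

Proposition 1 covers $m=1$, Theorem 2 covers $d=1$ when $\beta=0$, and Theorem 3 covers $d,m\ge2$. Combining them gives a complete classification for a constant splitting probability.

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, let $\beta=0$, and fix $d$ and $m$. The BART posterior over ensembles can be sampled in polynomial time within total variation distance $1/4$ if and only if $d=1$ or $m=1$.*

For $\beta>0$, the same classification holds except that the case $d=1$, $m\ge2$ is not resolved here.
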